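# Loss of reciprocity in the discrete inverse problem for the eikonal equation

Claude

*Autonomous unpublished manuscript*

**Abstract** First arrival times in an isotropic medium do not change when source and receiver are exchanged. We show that the upwind scheme used for traveltime tomography by Deckelnick, Elliott and Styles can lose this property in the limit of vanishing grid size $h$, and we determine when this affects the inverse problem. The domain is a bounded convex subset of $\mathbb R^n$, $n\ge2$, whose grids are uniformly connected. We first allow all nodal slownesses that are bounded above and below independently of $h$. The limits of the discrete traveltimes are then exactly the geodesic distances $d$, comparable with the Euclidean one, for which $\sup d(x,y)/d(y,x)<\sqrt{2n-1}$. Next we consider the least squares problem with fixed bounds, piecewise linear slownesses on a nested mesh of size $H\to0$, and an $H^1$ penalty with weight $\delta_h\to0$. The discrete minima converge to the infimum of the continuous problem if $H/h+\delta_hh^{n-3}\to\infty$. Under a geometric condition on two of the sources, this requirement is also necessary for convergence for all data.

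**Mathematics Subject Classification** 49J45 · 49L25 · 49M25 · 65N06 · 65N21

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded convex domain with boundary $\Gamma$. Given $0<A_m<A_M$, we write $K$ for the set of Lipschitz functions $a:\bar\Omega\to[A_m,A_M]$. In a medium with slowness $a\in K$, a signal emitted at $x$ reaches $y$ after the time

$$d_a(x,y)=\inf\Big\{\int_0^1a(\xi)|\xi'|\,dr\ \Big|\ \xi\in W^{1,\infty}([0,1],\bar\Omega),\ \xi(0)=x,\ \xi(1)=y\Big\}.$$

The function $u=d_a(x,\cdot)$ solves the eikonal equation $|\nabla u|=a$ with the Soner boundary condition [15]. Since paths can be reversed, traveltimes are *reciprocal*:

$$d_a(x,y)=d_a(y,x).\tag{1.1}$$

In tomography one measures arrival times $u^j_{obs}$ on $\Gamma$ for sources $x^1,\dots,x^S\in\Omega$, and minimises $\mathcal J(d_a)$, where

$$\mathcal J(d)=\frac12\sum_{j=1}^S\int_\Gamma|d(x^j,y)-u^j_{obs}(y)|^2\,do_y.\tag{1.2}$$

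Deckelnick, Elliott and Styles [6] discretise this problem with an upwind scheme of grid size $h$ and add a penalty $\frac{\delta_h}2\int_\Omega|\nabla a|^2$ with $\delta_h\to0$. They prove that a subsequence of the discrete minimisers converges, provided that $a$ is confined to a *fixed* finite-dimensional set. In computations the slowness is often stored on the finite difference grid itself [3, 12]. We therefore ask which problem is solved in the limit if the mesh for the slowness is refined together with the grid.

For the continuous equation the effect of oscillating slownesses is known. Isotropic metrics are dense among the symmetric Finsler metrics, by results of Braides, Buttazzo and Fragalà [4] and Davini [5]. Thus a minimising sequence may become anisotropic, but it keeps property (1.1). We shall see that the scheme behaves differently. A front passes a slow node more quickly if it arrives from several sides than if it leaves to several sides, and this difference can be accumulated over $O(1/h)$ nodes.

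We obtain two main results, both under the connectivity assumption (2.1) on the grids.

* Theorem 3.5 identifies all limits of discrete traveltimes when the bounds $A_m,A_M$ are arbitrary but independent of $h$. They are the geodesic distances, comparable with the Euclidean one, with $\sup d(x,y)/d(y,x)<\sqrt{2n-1}$. In the plane, for example, the scheme can imitate a uniformly moving medium exactly if its Mach number is below $2-\sqrt3$.
* Theorems 4.1 and 4.2 treat fixed bounds and piecewise linear slownesses on a mesh of size $H=kh\to0$, $k\in\mathbb N$. The discrete minima converge to the continuous infimum if
$$H/h+\delta_hh^{n-3}\to\infty.\tag{1.3}$$
If (1.3) fails and two sources satisfy condition (4.1), there are data with arbitrarily small noise for which, along a subsequence, the discrete minima stay below this infimum by a fixed factor. The optimal traveltimes then have no reciprocal limit along that subsequence.

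Hence, for bounded $H/h$, the threshold in the plane is $\delta_h\gg h$, and $\delta_h=h$ is not enough. In three dimensions no choice $\delta_h\to0$ is enough.

We comment on related work. Reciprocity errors of finite difference solvers on a fixed grid have been observed in geophysics [16]. A phase field method in which the slowness mesh may coincide with the grid is studied in [7]; its penalty contains second derivatives. Convergence with nodal metrics is proved in [2] for a convex problem from traffic congestion. In optimal transport, the mesh can change the limiting metric [10], and upwinding produces a non-symmetric distance on graphs [9]. In the local limit studied in [8] this asymmetry disappears. We are not aware of earlier results on non-reciprocal limits of eikonal schemes, or of a criterion such as (1.3).

Section 2 contains an error bound for rough slownesses and a compactness result. In Sect. 3 we bound the loss of reciprocity, show that the bound is sharp, and construct non-reciprocal media of arbitrarily small contrast. Section 4 applies these results to the control problem and records the changes needed for the standard scheme of [13, 14].

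## 2 Approximation of the state equation for rough slownesses

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Omega$, $A_m$ and $A_M$, and $h$ is small.

### 2.1 Discretization of the state equation

We use the grid of [6]. Let $\Omega_h=\Omega\cap h\mathbb Z^n$. A point $z\in\Omega_h$ has one neighbour in each direction $\pm e_i$. This is $z\pm he_i$ if that point lies in $\Omega$, and otherwise the point where the segment $[z,z\pm he_i]$ meets $\Gamma$. The boundary points obtained in this way form $\Gamma_h$, and $G_h=\Omega_h\cup\Gamma_h$. The neighbour relation $z\sim z'$ is made symmetric, so points of $\Gamma_h$ have only interior neighbours. By convexity, a point of $\Gamma_h\setminus h\mathbb Z^n$ has exactly one neighbour, and every point of $\bar\Omega$ is within $Ch$ of $\Omega_h$.

Throughout the paper we assume that

$$\text{any }x,y\in G_h\text{ are joined by a chain of neighbours of length at most }C(|x-y|+h).\tag{2.1}$$

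This holds for boxes with sides parallel to the axes, and for small $h$ if $\Gamma$ is of class $C^1$.

For $W:G_h\to\mathbb R$ put

$$|D_hW|(z)=\Big(\sum_{z'\sim z}\Big[\Big(\frac{W(z)-W(z')}{|z-z'|}\Big)^+\Big]^2\Big)^{1/2}.$$

This is a convex, nondecreasing and positively homogeneous function of the differences $W(z)-W(z')$. In particular, $|D_h(\Psi\circ W)|\le|D_hW|$ if $\Psi$ is nondecreasing with Lipschitz constant $1$. The scheme of [6] with source $x\in G_h$ is

$$U(x)=0,\qquad|D_hU|=a\quad\text{in }G_h\setminus\{x\}.\tag{2.2}$$

We call $W$ a *subsolution* if $|D_hW|\le a$ in $G_h$. The following is a local version of the usual comparison principle.

**Lemma 2.1** *For $a\in K$, problem (2.2) has a unique solution $U=:d_a^h(x,\cdot)$, and $U$ is a subsolution. Let $y\in G_h$ and $\Theta>0$. If $|D_hW|\le\Theta a$ at all $z\ne x$ with $U(z)\le U(y)$, then*

$$W(y)-W(x)\le\Theta\,d_a^h(x,y).$$

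*Proof* The subsolutions vanishing at $x$ form a compact set that is closed under maxima, so there is a largest one. It solves (2.2), since otherwise one of its values could be raised.

Now let $U$ be any solution. We may take $\Theta=1$. For $0<\theta<1$, let $z$ maximise $\theta W-U$ over $\{U\le U(y)\}$. Every neighbour $z'$ with $U(z')<U(z)$ belongs to this set, so that $U(z)-U(z')\le\theta(W(z)-W(z'))$. If $z\neq x$, this gives $a(z)\le\theta a(z)$. Hence $z=x$, and letting $\theta\to1$ proves the inequality. Uniqueness follows from it. □

Applying the lemma to $W=d^h_a(x',\cdot)$ shows that $d_a^h$ satisfies the triangle inequality, and that $d_a^h\le\Theta d^h_{\tilde a}$ if $a\le\Theta\tilde a$. Linear functions and (2.1) give

$$A_m|x-y|\le d^h_a(x,y)\le C(|x-y|+h).\tag{2.3}$$

Consequently, *the inequality $|D_hW|\le\Theta a$ in Lemma 2.1 is needed only within distance $C(|x-y|+h)$ of $x$.* We extend $d_a^h$ to $\bar\Omega\times\bar\Omega$ by passing to nearest grid points.

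Let $H=kh$ with $k\in\mathbb N$. Denote by $\mathcal T_H$ the triangulation of $\mathbb R^n$ cut out by the hyperplanes $z_i\in H\mathbb Z$ and $z_i-z_j\in H\mathbb Z$. For $n=2$ this is the type of mesh used in the experiments of [6]. Let $K_H\subset K$ consist of the restrictions to $\bar\Omega$ of continuous piecewise affine functions on $\mathcal T_H$ with values in $[A_m,A_M]$. We write $I_H$ for nodal interpolation, after extending a function to $\mathbb R^n$ with the same bounds and Lipschitz constant.

### 2.2 Error estimate

We measure roughness on the scale of the grid by

$$E_h(a)=h^{3-n}\int_\Omega|\nabla a|^2.$$

**Theorem 2.2** *For all $a\in K_H$ we have*

$$\|d_a^h-d_a\|_\infty\le C\Big(\sqrt h+\min\big\{\sqrt{h\,\mathrm{lip}(a)},\ E_h(a)^{1/(n+6)}\big\}\Big).\tag{2.4}$$

The exponents are not claimed to be optimal. The first step of the proof is the usual mollification argument for convex schemes, see [1].

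*Proof* Let $1\le R\le h^{-1/2}$ and $r=Rh$. By convexity there is a homothety $T$ with ratio less than $1$ such that $|Tz-z|\le Cr$ and $B_{(n+2)r}(Tz)\subset\Omega$ for $z\in\bar\Omega$. Fix $x\in G_h$. Let $u$ be either $d_a(x,\cdot)$, or the extension of $d_a^h(x,\cdot)$ that is constant on the cubes of side $h$ centred at $\Omega_h$.

Put $v=(u*\omega_r)\circ T$, where $\omega_r$ is a standard mollifier. By (2.3), $v$ differs from the respective traveltime by at most $Cr$, and $|\nabla v|\le C$, $|D^2v|\le C/r$. Moreover,

$$|\nabla v(z)|\le\max_{\bar\Omega\cap \bar B_{C_1r}(z)}a+\frac CR.\tag{2.5}$$

This is clear for the first choice of $u$. For the second, Jensen's inequality bounds the upwind expression formed from $u*\omega_r$ at $Tz$ and $Tz\pm he_i$ by the maximum in (2.5). That expression differs from $|\nabla(u*\omega_r)(Tz)|$ by at most $Ch/r$.

Cover $\bar\Omega$ by balls $B_r(c_i)$ whose centres form a maximal $r$-separated subset of $\bar\Omega$. Given $\eta\ge0$, call $i$ *bad* if the oscillation of $a$ on $\Omega_i=\Omega\cap B_{(C_1+2)r}(c_i)$ exceeds $\eta$. Let $N$ be the number of bad indices. The set

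$$Z=\bigcup_{i\text{ bad}}v\big(\bar\Omega\cap B_{2r}(c_i)\big)\subset\mathbb R$$

has measure at most $CNr$. Define $w=\Psi\circ v$, where $\Psi(0)=0$ and $\Psi'$ is the indicator function of $\mathbb R\setminus Z$.

Then $|w-v|\le CNr$, and $w$ is constant on $\bar\Omega\cap B_{2r}(c_i)$ for each bad $i$. On the other balls we use (2.5) and $|D_hv|\le|\nabla v|+Ch/r$. We find that both $|\nabla w|$ and $|D_hw|$ are bounded by $a+\eta+C/R$. Therefore

$$w(y)-w(x)\le(1+C\eta+C/R)\min\{d_a(x,y),d_a^h(x,y)\},\qquad y\in G_h.$$

Using both choices of $u$, we obtain

$$\|d_a^h-d_a\|_\infty\le C(R^{-1}+Rh+\eta+Nr).\tag{2.6}$$

If $\eta=Cr\,\mathrm{lip}(a)$ with $C$ large, then $N=0$. The choice $R^{-2}=h(1+\mathrm{lip}(a))$ gives the first alternative in (2.4).

Next let $\eta=1/R$. Since $\mathrm{lip}(a)\le C/h$, a bad set $\Omega_i$ contains two subsets of measure at least $c(\eta h)^n$ between which the values of $a$ differ by at least $\eta/2$. Poincaré's inequality on the convex set $\Omega_i$ yields

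$$\int_{\Omega_i}|\nabla a|^2\ge c\,\eta^{n+2}h^nr^{-2}=cR^{-n-4}h^{n-2}.$$

The sets $\Omega_i$ have bounded overlap, so $Nr\le CR^{n+5}E_h(a)$. Taking $R=\min\{h^{-1/2},E_h(a)^{-1/(n+6)}\}$ in (2.6) gives the second alternative. If either choice of $R$ is less than $1$, the corresponding bound follows from (2.3). □

In particular, $d^h_{I_Ha}\to d_a$ uniformly as $H\to0$ for every fixed $a\in K$.

### 2.3 Compactness

For $0<b\le B$, let $\mathcal D(b,B)$ be the set of functions $d:\bar\Omega\times\bar\Omega\to\mathbb R$ with the following properties:

* $d$ satisfies the triangle inequality, and $b|x-y|\le d(x,y)\le B|x-y|$;
* any $x,y$ are joined by a *geodesic*, that is, a curve $\gamma:[0,d(x,y)]\to\bar\Omega$ from $x$ to $y$ with $d(\gamma(s),\gamma(t))=t-s$ for $s\le t$.

Symmetry is not required. By the Arzelà–Ascoli theorem, $\mathcal D(b,B)$ is compact under uniform convergence. We set

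$$\rho(d)=\sup_{x\ne y}\frac{d(x,y)}{d(y,x)},\qquad\mathcal R=\{d\in\mathcal D(A_m,A_M)\mid\rho(d)=1\}.$$

Note that $d_a\in\mathcal R$ for $a\in K$.

**Lemma 2.3** *Let $a_h\in K$ and $h\to0$.*

(a) *A subsequence of $d^h_{a_h}$ converges uniformly, and every limit $d$ belongs to $\mathcal D(A_m,A_M)$.*

(b) *Suppose that $a_h\to a$ locally uniformly in a relatively open set $O\subset\bar\Omega$. Then every Lipschitz curve $\gamma$ in $O$ has $d$-length $\int a(\gamma)|\gamma'|$.*

*Proof* Write $d^h=d^h_{a_h}$. Compactness, the triangle inequality and the lower bound follow from Sect. 2.1. The upper bound follows by comparison with the constant $A_M$ and Theorem 2.2. In (b), local comparison with constants shows in the same way that $d(z,z')/|z-z'|\to a(x)$ as $z,z'\to x\in O$. This gives the formula for the length.

It remains to find geodesics. We claim that for $s>0$,

$$\{d(x,\cdot)\le s\}\cap\{d(\cdot,y)\le s\}=\emptyset\quad\Longrightarrow\quad d(x,y)\ge2s.\tag{2.7}$$

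Letting $s\downarrow d(x,y)/2$ then produces a midpoint of $x$ and $y$, and repeated bisection produces a geodesic.

The function $-d^h(\cdot,y)=\min_{p\in G_h}\big(d^h(p,\cdot)-d^h(p,y)\big)$ need not be a subsolution. With $r=\sqrt h$, we replace it by

$$W_h=-r\log\sum_{p\in G_h}\exp\Big(-\frac{d^h(p,\cdot)-d^h(p,y)}r\Big).$$

Then $|W_h+d^h(\cdot,y)|\le r\log|G_h|\to0$. The gradient of the map $v\mapsto-r\log\sum_pe^{-v_p/r}$ is a probability vector $\pi$, and its second derivative in a direction $\xi$ is bounded by $|\xi|_\infty^2/r$. Hence, for $z'\sim z$,

$$W_h(z)-W_h(z')\le\sum_p\pi_p(z)\big(d^h(p,z)-d^h(p,z')\big)+\frac{C|z-z'|^2}r.$$

By convexity, $|D_hW_h|\le a_h+C\sqrt h$.

Consider $V_h=\min\{d^h(x,\cdot),s\}+(W_h+s)^+$. Under the hypothesis of (2.7) and for small $h$, one of the two summands is constant on any given node and its neighbours. Thus $|D_hV_h|\le a_h+C\sqrt h$. Since $V_h(y)-V_h(x)\to2s$, Lemma 2.1 proves (2.7). □

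## 3 Limits of the discrete state equation

From now on $q=\sqrt{2n-1}$. Note that $q>\sqrt n$.

### 3.1 A bound on the loss of reciprocity

**Lemma 3.1** *Define $\rho_0<q$ by*

$$\frac1{\rho_0}=\frac1q+\frac{A_m}{A_M}\Big(\frac1{\sqrt n}-\frac1q\Big).$$

*Then $d^h_a(x,y)\le\rho_0\,d_a^h(y,x)+Ch$ for all $a\in K$ and $x,y\in\bar\Omega$.*

*Proof* We use the Markov chain associated with the scheme, compare [11]. By (2.3) we may assume that $x\ne y$ lie in $\Omega_h$. Let $U=d_a^h(y,\cdot)$. Start a walk at $x$, and let it jump from $z\ne y$ to a neighbour $z'$ with probability $p(z,z')$ proportional to $(U(z)-U(z'))^+$.

The values of $U$ decrease strictly, so the walk visits no node twice and ends at $y$. A point of $\Gamma_h\setminus h\mathbb Z^n$ has a larger value than its only neighbour and is never visited. All jumps therefore have length $h$. By (2.2), the expected decrease of $U$ in the jump from $z$ is $ha(z)|p(z)|$, where $|p(z)|$ is the Euclidean norm of $p(z,\cdot)$.

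Let $m(z)$ be the probability of visiting $z$. Let $\sum'$ run over the nodes $z\ne x,y$ with $m(z)>0$, and put $M=\sum'm$ and $T=\sum'ma$. A jump to $z'$ increases the subsolution $d_a^h(x,\cdot)$ by at most $ha(z')$. Taking expectations, we get

$$d^h_a(y,x)\ge h{\sum}'ma|p|,\qquad d_a^h(x,y)\le hT+hA_M.\tag{3.1}$$

At a node counted in $\sum'$, the walk can enter along $i\ge1$ edges and leave along $o$ other edges, where $i+o\le2n$. Hence $|p|\ge1/\sqrt o\ge1/q$.

Let $\mathcal E^{in}(z)$ and $\mathcal E^{out}(z)$ be the entropies of the entering and leaving edge, given that $z$ is visited. At the nodes of $\sum'$ we have $\mathcal E^{in}+\mathcal E^{out}\le\log(io)\le2\log n$. With $f(z,z')=m(z)p(z,z')$ and $m(x)=m(y)=1$,

$$\sum_{z\ne y}m\,\mathcal E^{out}=\sum_zm\log m-\sum_{z,z'}f\log f=\sum_{z\ne x}m\,\mathcal E^{in}.$$

It follows that $2\sum'm\,\mathcal E^{out}\le2M\log n+\log(2n)$. By Jensen's inequality,

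$$|p|\ge e^{-\mathcal E^{out}/2}\ge\frac1{\sqrt n}\Big(1-\frac{\mathcal E^{out}-\log n}2\Big),$$

so that $\sum'm|p|\ge M/\sqrt n-1$. Since $M\ge T/A_M$, we conclude that

$${\sum}'ma|p|\ge\frac Tq+A_m{\sum}'m\Big(|p|-\frac1q\Big)\ge\frac T{\rho_0}-A_m.$$

Together with (3.1) this proves the lemma. □

### 3.2 Approximation by networks

A *network* $N$ with background $A$ consists of finitely many disjoint closed segments $\sigma_i=[p_i,p_i']\subset\Omega$, called *wires*, and numbers $s_i^\pm\in(0,A]$. A step from $z$ to $z'$ may always be taken at cost $A|z-z'|$. If $z,z'\in\sigma_i$, it may also be taken at the *wire cost* $s_i^\pm|z-z'|$, where the sign is $+$ for the direction from $p_i$ to $p_i'$. Let $d_N(x,y)$ be the infimum of the total cost of finite chains of steps from $x$ to $y$.

Approximation by fast segments in a slow background is familiar from the symmetric case, see [5]. We need a version that preserves $\rho$.

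**Lemma 3.2** *Let $d\in\mathcal D(b,B)$, $A\ge B$ and $\varepsilon>0$. There is a network with background $A$ such that $s_i^\pm\in[b,B]$, $s_i^\pm\le\rho(d)s_i^\mp$ and $\|d_N-d\|_\infty\le\varepsilon$.*

*Proof* Both $d$ and $d_N$ have Lipschitz constant $A$ in each variable, so it suffices to approximate $d$ on $X\times X$ for a given finite set $X\subset\bar\Omega$. We may allow wires in $\bar\Omega$, since a homothety with ratio close to $1$ moves them into $\Omega$. In this proof constants may also depend on $b,B,A,d$ and $X$.

Let $\rho=\rho(d)$ and $\Phi(z)=\big(z,(d(x,z))_{x\in X}\big)$. Define the sublinear function

$$\|(\xi,v)\|=\max\Big\{b|\xi|,\ \max_xv_x,\ \rho^{-1}\max_x(-v_x)\Big\},$$

and put $\hat d(z,z')=\|\Phi(z')-\Phi(z)\|$. Then $\hat d$ satisfies the triangle inequality, and

$$b|z-z'|\le\hat d(z,z')\le d(z,z'),\qquad\hat d(z,z')\le\rho\,\hat d(z',z),\qquad\hat d=d\ \text{ on }X\times X.$$

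*Construction.* Choose a geodesic for each ordered pair of distinct points of $X$, and let $0<\theta<\frac12$. There are finitely many disjoint compact subarcs of these geodesics such that each geodesic spends time at most $\theta$ outside their union. To find them, treat the geodesics in turn. The times at which the next one avoids the arcs already chosen form a relatively open set, which can be exhausted up to measure $\theta$ by finitely many disjoint compact intervals.

Cut the parameter interval of each arc into intervals of length $\tau$, discard the remainder, and remove the last part of length $\theta\tau$ from each interval. We call the resulting subarcs *pieces*. There are at most $C/\tau$ of them. A piece of $\gamma$ is *good* if $\Phi\circ\gamma$ differs from its affine interpolant by at most $\eta\tau$ on the corresponding interval $I$.

This difference is at most $\int_I|F-\bar F_I|$, where $F=(\Phi\circ\gamma)'$ and $\bar F_I$ is its mean over $I$. The sum of these integrals tends to zero with $\tau$. Hence, for fixed $\theta$ and $\eta$, the total length of the pieces that are not good tends to zero. As geodesics are bi-Lipschitz, each of the chosen geodesics spends time at most $C\theta$ outside the good pieces once $\tau$ is small.

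The wires are the chords $[p_i,p_i']$ of the good pieces, with

$$s_i^+=\frac{\hat d(p_i,p_i')}{|p_i-p_i'|},\qquad s_i^-=\frac{\hat d(p_i',p_i)}{|p_i-p_i'|}.$$

These numbers satisfy the required bounds. Points of a chord and of its piece that have the same parameter are at most $\eta\tau$ apart, and the wire cost differs from $\hat d$ by at most $C\eta\tau$. If $\eta\le c\theta$ and $\tau$ is small, different wires are at least $c\theta\tau$ apart.

*Lower bound.* Consider a chain from $x\in X$ to $y\in X$ of cost $\ell\le A\operatorname{diam}\Omega$. Two successive wire steps on the same wire, together with the background steps between them, can be merged without raising the cost. After merging there are at most $C/(\theta\tau)$ wire steps. Hence $d(x,y)=\hat d(x,y)\le\ell+C\eta/\theta$.

*Upper bound.* Follow the geodesic from $x$ to $y$ until it meets a good piece. Use the corresponding wire to pass to the last point of the geodesic on that piece, and repeat. Each wire is used at most once, at a cost that exceeds the elapsed parameter by at most $C\eta\tau$. The remaining stretches lie outside the good pieces and cost at most $C\theta$ in total. Thus $d_N(x,y)\le d(x,y)+C(\theta+\eta)$.

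The proof is completed by choosing first $\theta$, then $\eta$, and then $\tau$ small. □

**Lemma 3.3** *Let $N$ be a network with background $A$, and let $d\in\mathcal D(b,A)$. Suppose that*

(i) *the $d$-length of any Lipschitz curve that avoids the wires is $A$ times its Euclidean length;*

(ii) *for some $\tau>0$, $d(z,z')$ is the wire cost whenever $z,z'$ lie on the same wire and $|z-z'|\le\tau$.*

*Then $d=d_N$.*

*Proof* The triangle inequality gives $d\le d_N$. For the converse, fix $\tau'\le b\tau$ smaller than the $d$-distance between any two wires, and follow a geodesic of $d$. When it meets a wire at time $t$, pass to the last time in $[t,t+\tau']$ at which it is on this wire, and from there to the next time at which it meets any wire. This splits the geodesic into finitely many parts. Each part either avoids the wires except at its ends, or has ends to which (ii) applies. Hence $d\ge d_N$. □

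We recover the density result of [5] in the form needed below.

**Corollary 3.4** *$\mathcal R$ is the closure of $\{d_a\mid a\in K\}$.*

*Proof* The set $\mathcal R$ is closed. By Lemma 3.2 it suffices to approximate $d_N$ for a network with background $A_M$ and $s_i^+=s_i^-=s_i\geq A_m$. Let

$$a_j=\min\Big\{A_M,\ \min_i\big(s_i+j\operatorname{dist}(\cdot,\sigma_i)\big)\Big\}.$$

Every limit of $d_{a_j}$ as $j\to\infty$ satisfies (i) and (ii) of Lemma 3.3. □

### 3.3 Characterisation of the limits

In this subsection $H=h$, so that the values of the slowness on $\Omega_h$ can be chosen freely within the bounds.

**Theorem 3.5** *For a function $d$ on $\bar\Omega\times\bar\Omega$ the following are equivalent.*

(a) *There are bounds $0<A_m<A_M$ and slownesses $a_h\in K_h$ such that $d^h_{a_h}\to d$ uniformly as $h\to0$.*

(b) *$d\in\mathcal D(b,B)$ for some $0<b\le B$, and $\rho(d)<\sqrt{2n-1}$.*

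*If (b) holds, the bounds in (a) can be chosen to depend only on $n,b,B$ and $\rho(d)$. Given any $\omega_h\to\infty$, one can also arrange that $E_h(a_h)\le\omega_h$ for small $h$.*

*Proof* Lemmas 2.3 and 3.1 show that (a) implies (b).

Assume (b), and let $\rho=\rho(d)$. We put $L=8B(\sqrt n+4)$ and $A_M=2\sqrt{2n}\,L$. The number $A_m=\alpha$ is chosen in Step 2. Let $N$ be a network from Lemma 3.2 with background $A_M$. We construct $a_h\in K_h$ with $d^h_{a_h}\to d_N$ and $E_h(a_h)\le C_N$. A diagonal argument then gives all the assertions.

*Step 1: a one-way cell.* We measure lengths and times in units of $h$. Let $e\in\{\pm e_i\}$. The cell consists of the nodes $0,e,\dots,8e$ and the nodes $4e+f$, $5e+f$, where $f$ runs through the $2n-2$ unit lattice vectors orthogonal to $e$. Given $t\ge2\alpha$ and $\beta\ge\alpha$, assign the slowness $\beta$ to $2e$, the slowness

$$\kappa(t)=\big(t^2+(2n-2)(t-2\alpha)^2\big)^{1/2}$$

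to $4e$, and the slowness $\alpha$ to all other nodes.

Define $U^+$ by letting it increase, on arrival at $e,2e,\dots,8e$, by $\alpha,\beta,\alpha,\kappa,\alpha,\alpha,\alpha,\alpha$, and by setting

$$U^+(4e+f)=U^+(4e)+\alpha,\qquad U^+(5e+f)=U^+(4e)+\alpha+\alpha/\sqrt2.$$

Define $U^-$ by letting it increase, on arrival at $7e,6e,\dots,0$, by $\alpha,\alpha,\alpha,t,\alpha,\beta,\alpha,\alpha$, and by setting

$$U^-(5e+f)=U^-(5e)+\alpha,\qquad U^-(4e+f)=U^-(5e)+2\alpha.$$

If only neighbours in the cell are counted, $U^+$ and $U^-$ satisfy the equation in (2.2) at every node except their starting nodes $0$ and $8e$. The two crossing times are

$$T^+=\beta+\kappa(t)+6\alpha,\qquad T^-=\beta+t+6\alpha.\tag{3.2}$$

Every subsolution $V$ on a grid containing the cell satisfies

$$V(8e)-V(0)\le T^+,\qquad V(0)-V(8e)\le T^-.\tag{3.3}$$

Indeed, the increase of $V$ along an edge is at most the slowness at its end. This proves the first inequality, and it also gives $V(4e+f)\le V(5e)+2\alpha$. The subsolution inequality at $4e$ then forces $V(4e)-V(5e)\le t$, and the second inequality follows.

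*Step 2: choice of the parameters.* Consider a wire $[p,p']$, oriented so that $s^+\ge s^-$. We want

$$T^\pm=8s^\pm\frac{|p-p'|}{|p-p'|_1}\in\Big[\frac{8b}{\sqrt n},\,8B\Big],$$

where $|\cdot|_1$ is the $\ell^1$ norm. The function $\kappa(t)-t$ vanishes at $t=2\alpha$ and is at least $(q-1)t-2q\alpha$. Since $0\le T^+-T^-\le(\rho-1)T^-$, the equation $\kappa(t)-t=T^+-T^-$ has a solution with

$$2\alpha\le t\le\frac{(\rho-1)T^-+2q\alpha}{q-1}.$$

Put $\beta=T^--t-6\alpha$, so that (3.2) holds. Because $\rho<q$, we have $\beta\ge\alpha$ if $\alpha$ is small in terms of $n,b,\rho$. All slownesses in the cell then lie in $[\alpha,8B]$.

*Step 3: the medium.* Approximate each wire, to within $O(h)$, by a path in $8h\mathbb Z^n$ that is monotone in every coordinate. Place a cell, with the parameters from Step 2, on each edge of the path. The only contact between different cells is that consecutive ones share an end node. At all other lattice points let $a_h=A_M$. There are $O(1/h)$ nodes in the cells, so $E_h(a_h)\le C_N$.

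Let $\Sigma_h$ be the set of nodes belonging to one wire. Joining the functions of Step 1, we obtain functions $U^\pm$ on $\Sigma_h$. They change by at most $8Bh$ along an edge, and two nodes $z,z'$ are joined within $\Sigma_h$ by a chain of length at most $|z-z'|_1+4h$. Hence $U^\pm$ have Lipschitz constant $L$. Extend them by

$$W^\pm(z)=\min_{z'\in\Sigma_h}\big(U^\pm(z')+2L|z-z'|\big).$$

If $z\notin\Sigma_h$ is a neighbour of $z_0\in\Sigma_h$, then for all $z'\in\Sigma_h$,

$$U^\pm(z')+2L|z-z'|\ge U^\pm(z_0)-Lh+L|z-z'|\ge U^\pm(z_0).$$

So nodes outside $\Sigma_h$ do not contribute to $|D_hW^\pm|(z_0)$. Also, $|D_hW^\pm|\le2\sqrt{2n}\,L=A_M$ everywhere. Thus $|D_hW^\pm|\le a_h$ except on the other wires.

Now take two end nodes of cells in $\Sigma_h$ whose distance is less than a small constant. By Lemma 2.1 and (3.3), the discrete traveltime between them is exactly $hT^\pm$ times the number of cells in between. By the choice of $T^\pm$, every limit of $d^h_{a_h}$ satisfies (ii) of Lemma 3.3. It satisfies (i) by Lemma 2.3(b). Hence $d^h_{a_h}\to d_N$. □

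**Remark 3.6** Consider a medium with unit sound speed that moves with a constant velocity $v$, $|v|<1$. Its traveltime is $F(y-x)$, where $F$ is the gauge of the ball $B_1(v)$, and $\rho=(1+|v|)/(1-|v|)$. It is a limit as in (a) if and only if $|v|<(q-1)/(q+1)$. This number is $2-\sqrt3$ for $n=2$ and $(3-\sqrt5)/2$ for $n=3$.

### 3.4 Loss of reciprocity at small contrast

The cell used above needs a large ratio $A_M/A_m$ and $H=h$. The next lemma needs neither. It shows that a perturbation of size $\eta$ in a thin tube can produce an asymmetry of the *same* order $\eta$, which will decide the borderline case in (1.3).

We work on $\mathbb Z^n$ with $h=1$, write $z=(t,j)\in\mathbb R\times\mathbb R^{n-1}$, and let $e$ be the first unit vector of $\mathbb R^{n-1}$.

**Lemma 3.7** *Let $k\in\mathbb N$. There are $c,C,\eta_0>0$, depending only on $n$ and $k$, such that for each $0<\eta\le\eta_0$ there is a continuous piecewise affine function $g$ on $\mathcal T_k$ with the following properties.*

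(a) *$|g-1|\le C\eta$, and $g(t,j)=1$ for $|j|\ge C$.*

(b) *There is a function $W$ with $|D_1W|\le g$ and $|W(t,j)-t|\le C$, and $W(t,j)=t$ for $|j|\ge C$.*

(c) *If $t_0<t_1$ and $|D_1V|\le g$ at $(t,0)$ and $(t,e)$ for all integers $t_0\le t\le t_1$, then*
$$V(t_0,0)-V(t_1,0)\le(1-c\eta)(t_1-t_0)+C.$$

Thus a front moving to the right has slowness at least $1$, whereas a front moving to the left along the tube has slowness at most $1-c\eta$.

*Proof* On the analogous triangulation of $\mathbb R^{n-1}$, let $\psi$ be $k$ times the nodal basis function of the origin. Let $\omega$ be the sum of the basis functions of all vertices in $[-3k,3k]^{n-1}$, and put $\chi=n(k\omega-\psi)\ge0$. Regarded as functions of $(t,j)$, all three are piecewise affine on $\mathcal T_k$. We have

$$\psi(0)=k,\qquad\psi(e)=k-1,\qquad\chi(0)=0,\qquad\chi(e)=n.$$

Moreover, for $j\in\mathbb Z^{n-1}$,

$$\sum_{j'\sim j}\big[(\psi(j')-\psi(j))^+\big]^2\le2\chi(j).\tag{3.4}$$

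Indeed, the left side is at most $2(n-1)$, and it vanishes at $j=0$ and outside $[-2k,2k]^{n-1}$. At the remaining lattice points $\chi\ge n$.

Let $\phi\ge0$ be a smooth periodic function, to be chosen below in terms of $n$ alone. Put $\epsilon=\sqrt\eta$ and

$$W(t,j)=t-\epsilon\,\phi(\epsilon t)\,\psi(j).$$

For small $\epsilon$, $W$ is increasing in $t$. Taylor's formula and (3.4) give

$$|D_1W|\le1+\epsilon^2(\phi^2\chi-\phi'\psi)+C\epsilon^3\omega,$$

where $\phi$ and $\phi'$ are evaluated at $\epsilon t$. Let $g$ be the interpolant on $\mathcal T_k$ of $1+\epsilon^2(\phi^2\chi-\phi'\psi)+C_0\epsilon^3\omega$. Since $0\le\psi,\chi\le C\omega$, the interpolation error is at most $C\epsilon^3\omega$, with $C$ independent of $C_0$. Hence (a) and (b) hold if $C_0$ is large. Furthermore,

$$g(t,0)=1-\epsilon^2k\phi'+O(\epsilon^3),\qquad g(t,e)=1+\epsilon^2\big(n\phi^2-(k-1)\phi'\big)+O(\epsilon^3).\tag{3.5}$$

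To prove (c) we average $V$ over the two rows. Let $\mu$ be a Lipschitz function with the same period as $\phi$ and with $\theta^2\le\mu\le2\theta^2\le\frac12$. Put

$$\mu_t=\mu(\epsilon t),\qquad\Delta_t=\mu_{t+1}-\mu_t,\qquad\bar V_t=(1-\mu_t)V(t,0)+\mu_tV(t,e).$$

Then

$$\bar V_t-\bar V_{t+1}=(1-\mu_{t+1})\big(V(t,0)-V(t+1,0)\big)+\mu_{t+1}\big(V(t,e)-V(t+1,e)\big)+\Delta_t\big(V(t,0)-V(t,e)\big).$$

We group the last term with the first if $\Delta_t\ge0$, and with the second otherwise. The Cauchy–Schwarz inequality gives

$$\begin{aligned}\bar V_t-\bar V_{t+1}&\le g(t,0)\sqrt{(1-\mu_{t+1})^2+(\Delta_t^+)^2}+g(t,e)\sqrt{\mu_{t+1}^2+(\Delta_t^-)^2}\\&\le g(t,0)\big(1-\mu_{t+1}+(\Delta_t^+)^2\big)+g(t,e)\Big(\mu_{t+1}+\frac{(\Delta_t^-)^2}{2\theta^2}\Big).\end{aligned}$$

Using (3.5) and $(\Delta_t^\pm)^2\le\epsilon\int_{\epsilon t}^{\epsilon(t+1)}((\mu')^\pm)^2$, we obtain

$$\bar V_t-\bar V_{t+1}\le1+\epsilon\int_{\epsilon t}^{\epsilon(t+1)}G\,ds+C\epsilon^3,\tag{3.6}$$

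where

$$G=-k\phi'+\mu\phi'+n\mu\phi^2+((\mu')^+)^2+\frac{((\mu')^-)^2}{2\theta^2}.$$

It remains to make the mean of $G$ negative. Fix $\phi_0\in C_c^\infty(0,1)$ with $\phi_0\ge0$ and $\int\phi_0=1$, and take the period $P=1+\theta^{-2}$. On $[0,1]$ let $\phi=\theta\phi_0$ and $\mu(s)=\theta^2(1+s)$. On $[1,P]$ let $\phi=0$, and let $\mu$ return linearly to $\theta^2$. Since $\int_0^P\mu\phi'=-\int_0^P\mu'\phi=-\theta^3$, we have

$$\int_0^PG\,ds\le-\theta^3+2n\theta^4\int_0^1\phi_0^2+\theta^4+\frac{\theta^4}2.$$

This is negative for a sufficiently small $\theta=\theta(n)$. Summing (3.6) over $t_0\le t<t_1$ and using $|\bar V_t-V(t,0)|\le C$ proves (c) for small $\epsilon$. □

## 4 The optimal control problem

### 4.1 The continuous problem

Let $0<A_m<A_M$, the sources $x^1,\dots,x^S\in\Omega$ and positive data $u^j_{obs}\in C^{0,1}(\Gamma)$ be given. By Corollary 3.4,

$$J_*:=\inf_{a\in K}\mathcal J(d_a)=\min_{d\in\mathcal R}\mathcal J(d).\tag{P}$$

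The problem on the right is the relaxation of the continuous inverse problem.

### 4.2 The discrete control problem

Choose weights $h_y\ge0$, $y\in\Gamma_h$, such that $\sum_yh_yf(y)\to\int_\Gamma f\,do$ for every continuous $f$. The weights in [6] have this property. Let

$$\mathcal J_h(a)=\frac12\sum_{j=1}^S\sum_{y\in\Gamma_h}h_y\,|d_a^h(x^j,y)-u^j_{obs}(y)|^2+\frac{\delta_h}2\int_\Omega|\nabla a|^2,$$

and consider

$$J_h:=\min_{a\in K_H}\mathcal J_h(a).\tag{$\mathrm P_h$}$$

A minimiser $a_h^*$ exists, because $K_H$ is compact and $a\mapsto d_a^h$ is continuous by Lemma 2.1. If $d^h_{a_h}\to d$ uniformly, then the first term of $\mathcal J_h(a_h)$ converges to $\mathcal J(d)$.

We always assume that $H/h\in\mathbb N$, $H\to0$ and $0\le\delta_h\to0$, and we abbreviate

$$\Lambda_h=H/h+\delta_hh^{n-3}.$$

**Theorem 4.1** *We always have $\limsup J_h\le J_*$. If $\Lambda_h\to\infty$, then $J_h\to J_*$ and $\mathcal J(d_{a_h^*})\to J_*$. In this case a subsequence of $d^h_{a_h^*}$ converges uniformly, and every limit minimises $\mathcal J$ over $\mathcal R$.*

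*Proof* For $a\in K$, the interpolants $I_Ha$ have bounded Lipschitz constants. Theorem 2.2 therefore gives $\mathcal J_h(I_Ha)\to\mathcal J(d_a)$, which proves the first claim.

In particular, $\delta_hh^{n-3}E_h(a_h^*)\le2J_h$ is bounded. We also have $h\,\mathrm{lip}(a_h^*)\le Ch/H$. If $\Lambda_h\to\infty$, it follows that

$$\min\{h\,\mathrm{lip}(a_h^*),\,E_h(a_h^*)\}\to0.$$

By Theorem 2.2, $\|d^h_{a_h^*}-d_{a_h^*}\|_\infty\to0$. Since $\mathcal R$ is compact, every subsequence has a further subsequence along which both distances converge to some $d\in\mathcal R$. Along it,

$$J_*\le\mathcal J(d)\le\liminf J_h\le\limsup J_h\le J_*,$$

and the remaining claims follow. □

### 4.3 Necessity of the condition

Let $S\ge2$. We assume that, after relabelling the sources and the axes, there is a point $y^0\in\Gamma$ such that

$$y^0-x^1\ \text{ and }\ x^2-y^0\ \text{ belong to }\ \{\xi\mid A_M\xi_1>A_m|\xi|\}.\tag{4.1}$$

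This holds whenever two sources differ in one coordinate by more than $2\operatorname{diam}(\Omega)A_m/A_M$, as one sees by taking that coordinate of $y^0$ halfway between them. In [6] the ratio $A_M/A_m$ is $50$. For axis-parallel boxes and for $C^1$ domains, pairs of sources satisfying (4.1) exist for all $A_m<A_M$.

**Theorem 4.2** *Assume (4.1). There are $d^*\in\mathcal R$, functions $\nu^j\in C^{0,1}(\Gamma)$ and $t_0>0$ such that, for $0<t\le t_0$, the data*

$$u^j_{obs}=d^*(x^j,\cdot)+t\nu^j$$

*are positive and have the following property. For each $\Lambda<\infty$ there is $c_\Lambda>0$, independent of $t$, such that along every sequence $h\to0$ with $\Lambda_h\le\Lambda$,*

$$\limsup J_h\le(1-c_\Lambda)J_*,\qquad J_*>0.\tag{4.2}$$

*Along such a sequence, every limit $d$ of $d^h_{a_h^*}$ has $\rho(d)>1$, and $\liminf E_h(a_h^*)>0$.*

*Proof* The idea is to find a linear inequality that all reciprocal data satisfy, to attain equality in it, and then to violate it by means of Lemma 3.7.

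*Step 1: a linear constraint.* Choose $\lambda\in(A_m,A_M)$ so that the two vectors in (4.1) lie in the open cone $\mathcal C=\{\xi\mid\lambda\xi_1>A_m|\xi|\}$. Let $p=x^2-\ell e_1$, with $\ell>0$ so small that $p\in\Omega$ and $p-y^0\in\mathcal C$. There are nonempty relatively open sets $I,I'\subset\Gamma$ such that

$$y'-x^1,\quad p-y',\quad y-x^2\ \in\mathcal C\qquad\text{for all }y\in I,\ y'\in I'.\tag{4.3}$$

Here $I'$ is a neighbourhood of $y^0$, and $I$ is a neighbourhood of the point where the ray from $x^2$ in direction $e_1$ meets $\Gamma$.

Take nonnegative Lipschitz functions $f,f'$ with integral $1$ and supports in $I,I'$, respectively. Set $\nu^1=f-f'$, $\nu^2=-f-f'$, and $\nu^j=0$ for $j\ge3$. Then

$$\begin{aligned}\mathcal L(d)&:=\sum_j\int_\Gamma\nu^j\,d(x^j,\cdot)\,do\\&=\int_\Gamma\!\int_\Gamma\big[d(x^1,y)-d(x^1,y')-d(x^2,y')-d(x^2,y)\big]f(y)f'(y')\,do_y\,do_{y'}.\end{aligned}$$

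If $d\in\mathcal R$, then $d(x^2,y')=d(y',x^2)$, and the triangle inequality gives $\mathcal L(d)\le0$.

*Step 2: the data.* Let $F(x,y)=\max\{\lambda|y_1-x_1|,A_m|y-x|\}$. This is a symmetric element of $\mathcal D(A_m,\lambda)$. By Corollary 3.4, for each $\varepsilon>0$ there is a Lipschitz function $\tilde a^\varepsilon$ with values in $[A_m,\lambda]$ and $\|d_{\tilde a^\varepsilon}-F\|_\infty\le\varepsilon$. We extend it to $\mathbb R^n$ with the same bounds.

Fix a slab $Q=\{\beta\le z_1\le\beta'\}$ with $p_1<\beta<\beta'<x_1^2$. Choose a smooth function $0\le\zeta(z_1)\le1$ that equals $1$ near $Q$ and has compact support in $(p_1,x^2_1)$. Put

$$a^\varepsilon=\tilde a^\varepsilon+\zeta\,(\lambda-\tilde a^\varepsilon).$$

Then $a^\varepsilon\le\lambda$, with equality near $Q$, and

$$d_{a^\varepsilon}(z,z')\ge\lambda|z_1'-z_1|-\varepsilon\qquad\text{for all }z,z'\in\bar\Omega.\tag{4.4}$$

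Let $z'-z\in\mathcal C$. A point $w$ on a geodesic of $d_{\tilde a^\varepsilon}$ from $z$ to $z'$ satisfies

$$\lambda|w_1-z_1|+\lambda|z_1'-w_1|\le\lambda(z_1'-z_1)+3\varepsilon,$$

so $w_1$ is within $C\varepsilon$ of $[z_1,z_1']$. For small $\varepsilon$, such geodesics for the three pairs in (4.3) therefore avoid the support of $\zeta$. Their $a^\varepsilon$-lengths are at most $\lambda(z_1'-z_1)+\varepsilon$. Using also the segment $[p,x^2]$, we find that $d=d_{a^\varepsilon}$ satisfies

$$\begin{aligned}d(x^1,y')&\le\lambda(y_1'-x_1^1)+\varepsilon,\\ d(x^2,y')&\le\lambda(x_1^2-y_1')+\varepsilon,\\ d(x^2,y)&\le\lambda(y_1-x_1^2)+\varepsilon.\end{aligned}\tag{4.5}$$

Together with (4.4) this gives $\mathcal L(d_{a^\varepsilon})\ge-4\varepsilon$.

Let $d^*\in\mathcal R$ be the limit of $d_{a^\varepsilon}$ along a sequence $\varepsilon\to0$. Then $\mathcal L(d^*)=0$. The data are positive for $t\le t_0$ if $t_0\le1$ is small. Denoting the norm of $L^2(\Gamma)^S$ by $\|\cdot\|$, and identifying $d$ with $(d(x^j,\cdot))_j$, we have for every continuous $d$

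$$\mathcal J(d)=\tfrac12t^2\|\nu\|^2-t\,\mathcal L(d)+\tfrac12\|d-d^*\|^2.\tag{4.6}$$

Since $\mathcal L\le0$ on $\mathcal R$, it follows that $J_*=\frac12t^2\|\nu\|^2>0$.

*Step 3: a better discrete medium.* Pass to a subsequence along which $J_h$ converges to its upper limit and $k=H/h\le\Lambda$ is constant. In this step, $c$ and $C$ may depend on $\Lambda$ and on the geometry, but not on $h,\varepsilon,\eta,t$.

Let $g$ be as in Lemma 3.7, and choose $z^h\in H\mathbb Z^n$ with $z^h\to x^2$. Define $a_h$ by the vertex values $\lambda g((z-z^h)/h)$ for $z\in Q$ and $a^\varepsilon(z)$ for $z\notin Q$. For small $\eta$ we have $a_h\in K_H$.

The difference $a_h-I_Ha^\varepsilon$ is bounded by $C\eta$, and its gradient by $C\eta/h$. Its support has measure at most $Ch^{n-1}$ and shrinks to the segment $\sigma=Q\cap[p,x^2]$. Hence

$$\limsup\,\delta_h\int_\Omega|\nabla a_h|^2\le C\eta^2\limsup\,\delta_hh^{n-3}\le C\eta^2.\tag{4.7}$$

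Let $d$ be the limit of a subsequence of $d^h_{a_h}$. By comparison, $\|d-d_{a^\varepsilon}\|_\infty\le C\eta$. By Lemma 2.3(b) and continuity, a curve that meets $\sigma$ at most at its end points has the same length for $d$ as for $d_{a^\varepsilon}$. By Lemma 3.7(c), the $d$-distance from the right end of $\sigma$ to its left end is at most $\lambda(1-c\eta)(\beta'-\beta)$. Therefore $d$ satisfies (4.5), and the right side of the second inequality can be lowered by $c\eta$.

We also need a lower bound for $d(x^1,y)$, $y\in I$. Lemma 3.7(b) and the local form of Lemma 2.1 show that $d(z,z')\ge\lambda(z_1'-z_1)$ whenever $z,z'\in\bar\Omega$ are close to a common point of the open slab. Here the rescaled function $W$ is affine near $\Gamma$, so the subsolution inequality holds there too.

Now consider a $d$-geodesic from $x^1$ to $y$. It contains a subarc that crosses the open slab from left to right, and this subarc has length at least $\lambda(\beta'-\beta)$. The part before the first visit to $Q$ and the part after the last visit are estimated by (4.4). Thus

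$$d(x^1,y)\ge\lambda(y_1-x_1^1)-2\varepsilon.$$

Altogether, $\mathcal L(d)\ge c\eta-5\varepsilon$. Inserting this and (4.7) into (4.6), we obtain

$$\lim J_h\le J_*-t(c\eta-5\varepsilon)+C\eta^2+\|d_{a^\varepsilon}-d^*\|^2.$$

Let $\varepsilon\to0$ along the sequence defining $d^*$, and take $\eta$ to be a sufficiently small multiple of $t$. This gives $\lim J_h\le J_*-ct^2$, which is (4.2).

Finally, every limit $d$ of $d^h_{a_h^*}$ lies in $\mathcal D(A_m,A_M)$ and has $\mathcal J(d)<J_*$. Hence $d\notin\mathcal R$, that is, $\rho(d)>1$. If $E_h(a_h^*)\to0$ along a subsequence, Theorem 2.2 would produce a limit in $\mathcal R$, a contradiction. □

Under (4.1), Theorems 4.1 and 4.2 show that *$J_h\to J_*$ for all data if and only if $\Lambda_h\to\infty$.* For $n=2$ and bounded $H/h$, the condition $\sqrt h/\delta_h\to0$ in [6, Theorem 3.2] is sufficient. The values $\delta_h=0$, $h^2$ and $h$ used in the experiments of [6] are not. This does not conflict with the convergence theorem there, in which $H$ stays fixed.

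When the bounds are wide and the penalty is weak, Theorem 3.5 identifies the problem that is solved instead.

**Corollary 4.3** *Let $H=h$ and $\delta_hh^{n-3}\to0$. Let $J_\infty$ be the infimum of $\mathcal J(d)$ over all $d$ satisfying condition (b) of Theorem 3.5. For every $\varepsilon>0$,*

$$J_\infty\le\liminf J_h\le\limsup J_h\le J_\infty+\varepsilon,$$

*provided that $A_m$ is small enough and $A_M$ is large enough.*

*Proof* The first inequality follows from Lemmas 2.3 and 3.1. For the last, apply Theorem 3.5 to some $d$ with $\mathcal J(d)\le J_\infty+\varepsilon$, choosing $\omega_h\to\infty$ so that $\delta_hh^{n-3}\omega_h\to0$. □

For fixed bounds, the set of limits of $d^h_{a_h}$ with $a_h\in K_h$ contains $\mathcal R$, by Corollary 3.4 and Theorem 2.2. It is contained in $\{\rho\le\rho_0\}$ by Lemma 3.1. We have not determined it exactly.

### 4.4 A single source and the standard scheme

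**Remark 4.4** Two sources are needed in Theorem 4.2. Let $S=1$, $d\in\mathcal D(A_m,A_M)$ and $u=d(x^1,\cdot)$. The length distance induced by $\max\{A_m|z-z'|,|u(z)-u(z')|\}$ belongs to $\mathcal R$. Its traveltime from $x^1$ is at least $u$, and the geodesics of $d$ show that it equals $u$. Hence $\mathcal J(d)\ge J_*$, and Lemma 2.3 and Theorem 4.1 give $J_h\to J_*$ without any condition on $\Lambda_h$.

**Remark 4.5** The scheme of Rouy and Tourin [13], on which the usual fast marching method [14] is based, keeps only the larger of the two terms in each coordinate direction. Its numerical gradient is convex, monotone and consistent, and is at most $|D_hW|$. The proof of Lemma 3.7(c) only combines differences in distinct coordinate directions. Hence Sect. 2 and Theorems 4.1 and 4.2 hold for this scheme with the same proofs.

Every node other than the source now has a neighbour towards which $U$ decreases with slope at least $a/\sqrt n$. Following these neighbours, instead of the walk in Lemma 3.1, gives $\rho(d)\le\sqrt n$ for every limit $d$. Conversely, the cell in Theorem 3.5 works with $\kappa(t)^2=t^2+(n-1)(t-2\alpha)^2$, so every $d\in\mathcal D(b,B)$ with $\rho(d)<\sqrt n$ is a limit for suitable bounds. Thus the choice of scheme in [6], which makes the state differentiable with respect to the slowness, raises the sharp constant from $\sqrt n$ to $\sqrt{2n-1}$.
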